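# On non-differentiability and Hölder stability of the states with respect to controls in coefficients for a system of Hammerstein type with anisotropic $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal control problem in matrix coefficients for a Dirichlet problem with anisotropic $p$-Laplacian, $p>2$, coupled with an equation of Hammerstein type, and we study how the states depend on the control. Put
$$\theta=\frac2p+\frac{p-2}{p(p-1)(N-1)}<1 .$$
In every dimension $N\ge2$ we construct a continuous source for which the solution of the Dirichlet problem is not Hölder continuous in $L^1$ with any exponent above $\theta$, even along a segment of constant matrices. In particular, it is not differentiable. For $p>N$ and every source in $L^2$ we prove a Hölder estimate with exponent $\theta$ for both states, provided that $p\le4$ or one of the two compared controls belongs to $W^{1,p}$. Thus $\theta$ is the sharp exponent in these cases. If the source has one sign and is bounded away from zero, the solution of the Dirichlet problem is differentiable in $L^1$.

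## 1 Introduction

The purpose of this paper is to determine how regularly the states of an optimal control problem (OCP) in coefficients depend on the control. We take the problem studied by Durante, Kupenko and Manzo in [8, Section 5]:
$$I(A,y,z)=\int_\Omega|z-z_d|^2\,dx\longrightarrow\inf\tag{1.1}$$
subject to
$$z+B\big(|y|^{p-2}y+|z|^{p-2}z\big)=0\quad\text{in }\Omega,\tag{1.2}$$
$$-\operatorname{div}\big((A\nabla y\cdot\nabla y)^{\frac{p-2}2}A\nabla y\big)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad A\in\mathfrak A_{ad}.\tag{1.3}$$
Here $f\in L^2(\Omega)$, $z_d\in L^p(\Omega)$, $B$ is a positive linear operator, and $\mathfrak A_{ad}$ is a class of uniformly elliptic symmetric matrices with bounded variation.

In [8] this problem is replaced by a family of regularized ones, on the ground that for $p>2$ the state is not differentiable with respect to $A$. No example is given there, and we know of none elsewhere. When the control is the right-hand side, as in Casas and Fernández [3], non-differentiability is visible from the identity $y(sf)=s^{1/(p-1)}y(f)$. For a control in coefficients the corresponding identity $y(sA)=s^{-p/(2p-2)}y(A)$ is smooth in $s>0$. So it is natural to ask whether differentiability really fails and, if it does, what the true modulus of continuity is.

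The available results circumvent this question. The regularization used in [8] comes from Casas, Kogut and Leugering [4]. Optimality conditions for the unregularized problem were derived by Kupenko and Manzo [12] under additional hypotheses. Hannukainen, Hyvönen and Mustonen [10] proved differentiability with respect to the coefficient for a smoothed $p$-Laplacian. For recent work on linear state equations see [1]. For the degenerate equation itself, the best general estimate known to us is Hölder continuity with exponent $2/p$, which follows from the quasi-norm technique of Barrett and Liu [2].

We show that the answer is governed by the number
$$\theta=\frac2p+\frac{p-2}{p(p-1)(N-1)},\qquad \frac2p<\theta<1 .\tag{1.4}$$
In the plane $\theta=\frac{3p-4}{p(p-1)}$. For instance, $p=3$ gives $\theta=5/6$, whereas $2/p=2/3$.

In Section 4 we prove that
$$\|y(\tilde A)-y(A)\|_{L^\infty}+\|z(\tilde A)-z(A)\|_{L^p}\le C\|\tilde A-A\|_{L^\infty}^{\theta}$$
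in two cases: for arbitrary uniformly elliptic controls if $N<p\le4$, and for every $p>N$ if $A\in W^{1,p}$. The proof localizes the energy estimate between level sets of the difference of the states, in the tradition of Talenti [17]. It then shows that a thin layer between two such level sets carries little energy. In the first case this rests on a quantitative form of the div–curl argument of Murat and Tartar [14]. In the second it rests on a second-order inequality of the kind developed by Cianchi and Maz'ya [5], Dong, Peng, Zhang and Zhou [7], and Sarsa [15].

In Section 5 we show, for all $N\ge2$ and $p>2$, that no exponent above $\theta$ is possible for $y$. If $p>N$ and $B$ is injective, the same holds for $z$. The state in our example is supported, up to a background which is locally constant there, in a long thin tube that winds through a cube. The degeneracy of the operator almost insulates the coils from each other. A constant shear of the matrix then acts as a battery in every coil, and the voltages add up. The idea of accumulating small increments along a long arc recalls Whitney's example [19].

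In Section 6 we prove that the state is differentiable in $L^1$ when $f$ has one sign and is bounded away from zero. That argument adapts the weighted spaces used by Takáč [16] and by Damascelli and Sciunzi [6].

We do not know whether the exponent $\theta$ is attained when $p\le N$, or when $p>4$ and both controls are merely of bounded variation.

## 2 Notation and preliminaries

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $N\ge2$, $2<p<\infty$ and $q=p/(p-1)$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $\mathbb S^N$ for the symmetric matrices with the spectral norm, and $\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)$. The letters $c,C$ denote positive constants which may change from line to line.

*Admissible controls.* The class $\mathfrak A_{ad}$ of [8] consists of the matrices $A\in L^\infty(\Omega;\mathbb S^N)$ with
$$\xi_1^2\,\mathrm{Id}\le A\le\xi_2^2\,\mathrm{Id},\qquad\int_\Omega|DA^{1/2}|\le\gamma .$$
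Here $\xi_1,\xi_2\in BV(\Omega)$ and $0<\alpha\le\xi_1\le\xi_2\le\beta$. Our estimates hold on the larger class $\mathfrak M$ of all measurable symmetric matrices with $\alpha^2\mathrm{Id}\le A\le\beta^2\mathrm{Id}$.

*Anisotropic Laplace operator.* Put $a(A,\eta)=(A\eta\cdot\eta)^{(p-2)/2}A\eta$. We use the standard inequalities
$$\begin{gathered}\big(a(A,\eta)-a(A,\zeta)\big)\cdot(\eta-\zeta)\ge c(|\eta|+|\zeta|)^{p-2}|\eta-\zeta|^2,\\ |a(\tilde A,\eta)-a(A,\zeta)|\le C(|\eta|+|\zeta|)^{p-2}|\eta-\zeta|+C|\tilde A-A|\,|\zeta|^{p-1}.\end{gathered}\tag{2.1}$$
For $A\in\mathfrak M$ and $f\in L^2(\Omega)$, problem (1.3) has a unique weak solution $y(A,f)\in W_0^{1,p}(\Omega)$. It depends continuously on $f$, and $\|\nabla y\|_p\le C\|f\|_2^{1/(p-1)}$.

*Riesz potentials.* Let $Vg(x)=\int|x-\tilde x|^{1-N}|g(\tilde x)|\,d\tilde x$. Suppose that $g$ vanishes outside a bounded open set $E$ and that $0\le1/r-1/s<1/N$. Then, by [9, Lemma 7.12],
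$$\|Vg\|_{L^s(E)}\le C|E|^{\frac1N-\frac1r+\frac1s}\|g\|_{L^r(E)}.\tag{2.2}$$
We also recall that $|v|\le C\,V(\nabla v)$ for compactly supported Sobolev functions $v$.

*The equation of Hammerstein type.* The operator $B:L^q(\Omega)\to L^p(\Omega)$ is linear and bounded, and $\int_\Omega uBu\,dx\ge0$ for all $u$. We write $\phi(s)=|s|^{p-2}s$.

**Proposition 1.** *For every $y\in L^p(\Omega)$ equation (1.2) has a unique solution $z\in L^p(\Omega)$, and $\|z\|_p\le\|y\|_p$. If $y,\tilde y$ range over a bounded subset of $L^p(\Omega)$, the corresponding solutions satisfy*
$$\|\tilde z-z\|_p+\|\phi(\tilde z)-\phi(z)\|_q\le C\|\tilde y-y\|_p .$$

The proof is deferred to the Appendix. We denote by $z(A,f)$ the solution that corresponds to $y(A,f)$.

## 3 Setting of the stability problem

Let $A,\tilde A\in\mathfrak M$ and $t=\|\tilde A-A\|_\infty$. We set
$$y=y(A,f),\quad\tilde y=y(\tilde A,f),\quad w=\tilde y-y,\quad\sigma=a(A,\nabla y),\quad\tilde\sigma=a(\tilde A,\nabla\tilde y),$$
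$$\omega=|\nabla y|^{p-2},\qquad d\mu=|\nabla y|^p\,dx .$$
From (2.1) and Young's inequality we obtain, pointwise,
$$(\tilde\sigma-\sigma)\cdot\nabla w\ge c\big(\omega|\nabla w|^2+|\nabla w|^p\big)-Ct^2|\nabla y|^p,\tag{3.1}$$
$$|\tilde\sigma-\sigma|\le C\big(t|\nabla y|^{p-1}+\omega|\nabla w|+|\nabla w|^{p-1}\big).\tag{3.2}$$

**Lemma 1.** *If $J\subset\mathbb R$ is a finite union of open intervals, then*
$$\int_{\{w\in J\}}\big(\omega|\nabla w|^2+|\nabla w|^p\big)\,dx\le Ct^2\mu(\{w\in J\}).$$

*Proof.* Put $T_J(s)=\int_0^s\mathbf 1_J$. Test the equation $\operatorname{div}(\tilde\sigma-\sigma)=0$ with $T_J(w)\in W_0^{1,p}(\Omega)$ and apply (3.1). $\square$

The choice $J=\mathbb R$ gives the known bound $\|\nabla w\|_p\le Ct^{2/p}\|\nabla y\|_p$. To improve the exponent, we shall find a large set of levels $J$ for which $\mu(\{w\in J\})$ is small.

## 4 Hölder stability of the states

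In this section we assume one of the following hypotheses:

- **(H1)** $N<p\le4$;
- **(H2)** $p>N$ and $A\in W^{1,p}(\Omega;\mathbb S^N)$.

By a *cut-off for $E$*, where $E\Subset\Omega$ is open, we mean a continuous function $\chi\in W^{1,p}(\mathbb R^N)$ with $0\le\chi\le1$ that vanishes outside $E$.

We start with a second-order estimate. For $p$-harmonic functions, the underlying inequality and its range $p>N$ are contained in [15].

**Proposition 2.** *Let $p>N$, let $A\in\mathfrak M$ and $f$ be smooth, and let $\ell>0$. Put $\rho=(A\nabla y\cdot\nabla y)^{1/2}$ and $Y=\max\{\rho,\ell\}^{-p/2}\sigma$. For every cut-off $\chi$ for $E$ we have $\chi Y\in W^{1,2}$ and*
$$\int|D(\chi Y)|^2\,dx\le C\int\omega|\nabla\chi|^2\,dx+C\int_E\big(\ell^{-p}f^2+\omega|\nabla A|^2\big)\,dx,$$
*where $C$ depends only on $N,p,\alpha,\beta$.*

The proof is deferred to the Appendix. Let us introduce the measure
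$$dm=(1+f^2)\,dx+d\mu\ \text{ under (H1)},\qquad dm=(1+f^2+|\nabla A|^p)\,dx+d\mu\ \text{ under (H2)}.$$
The next lemma says that a small set cannot retain its energy if it is almost insulated with respect to the weight $\omega$.

**Lemma 2.** *Assume (H1), or assume (H2) with smooth $A$ and $f$. For each $\varepsilon>0$ there is $\tau=\tau(\varepsilon,N,p,\alpha,\beta)>0$ with the following property. Let $\chi$ be a cut-off for $E$, and let $\delta,\lambda>0$ satisfy*
$$\delta\le\tau\min\{1,\lambda^{p-1}\},\qquad m(E)\le\delta^N,\qquad\mu(E)\le\lambda^p\delta^N,\qquad\int\omega|\nabla\chi|^2dx\le\tau^2\lambda^{p-2}\delta^{N-2}.$$
*Then $\mu(\{\chi=1\})\le\varepsilon\lambda^p\delta^N$.*

*Proof.* Write $\mathcal D^2=\int\omega|\nabla\chi|^2dx$.

*Case (H1).* Let $\mathcal N$ be the fundamental solution of the Laplacian. Put
$$F=\chi\nabla y,\qquad v=\sum_i\partial_i\mathcal N*F_i,\qquad R=F-\nabla v .$$
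By the Calderón–Zygmund inequality, $v\in W^{1,p}_{loc}(\mathbb R^N)$. Moreover,
$$R_j=\sum_i\partial_i\mathcal N*(\partial_iF_j-\partial_jF_i)=\sum_i\partial_i\mathcal N*(\partial_i\chi\,\partial_jy-\partial_j\chi\,\partial_iy).$$
Hence $|v|\le C\,VF$ and $|R|\le C\,Vg$, where
$$g=|\nabla\chi||\nabla y|=\omega^{1/2}|\nabla\chi|\cdot|\nabla y|^{(4-p)/2}.$$
Since $p\le4$, Hölder's inequality gives
$$\|g\|_{p/2}\le\mathcal D\,\mu(E)^{\frac{4-p}{2p}}\le\tau\lambda\,\delta^{\frac{2N}p-1}.$$
Since $p>N$, we may apply (2.2) with $(r,s)=(p,\infty)$ and with $(r,s)=(p/2,p)$. This yields
$$\|v\|_{L^\infty(E)}\le C\lambda\delta,\qquad\|R\|_{L^p(E)}\le C\tau\lambda\delta^{N/p}.$$
Testing (1.3) with $\chi v$, we find
$$\int\chi^2\sigma\cdot\nabla y\,dx=\int f\chi v\,dx-\int v\,\sigma\cdot\nabla\chi\,dx+\int\chi\,\sigma\cdot R\,dx .$$
The left-hand side is at least $c\,\mu(\{\chi=1\})$. The three terms on the right are bounded, respectively, by
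$$C\lambda\delta\cdot\delta^N,\qquad C\lambda\delta\,\mu(E)^{1/2}\mathcal D,\qquad C\mu(E)^{1/q}\,\tau\lambda\delta^{N/p}.$$
Each of these is at most $C\tau\lambda^p\delta^N$, and it suffices to take $\tau$ small.

*Case (H2).* Apply Proposition 2 with $\ell=\kappa\lambda$, where $0<\kappa<1$. By Hölder's inequality,
$$\int_E\omega|\nabla A|^2dx\le\mu(E)^{1-2/p}\delta^{2N/p}\le\lambda^{p-2}\delta^N .$$
Therefore
$$\int|D(\chi Y)|^2dx\le C\lambda^{p-2}\delta^{N-2}\big(\tau^2+\kappa^{-p}\delta^2\lambda^{2-2p}+\delta^2\big)\le C\kappa^{-p}\tau^2\lambda^{p-2}\delta^{N-2}.$$
Using (2.2) with $r=2$ and $s=2p/(p-2)$, we get
$$\int|\chi Y|^s\,dx\le C(\kappa^{-p}\tau^2)^{s/2}\lambda^p\delta^N .$$
Where $\rho\ge\ell$ we have $|Y|^s\ge c|\nabla y|^p$. Elsewhere $|\nabla y|\le C\kappa\lambda$. Thus
$$\mu(\{\chi=1\})\le C\big(\kappa^p+(\kappa^{-p}\tau^2)^{s/2}\big)\lambda^p\delta^N .$$
Choose first $\kappa$ and then $\tau$ small. $\square$

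We can now prove the main result of this section.

**Theorem 1.** *Let $A,\tilde A\in\mathfrak M$ and $f\in L^2(\Omega)$, and assume (H1) or (H2). Then*
$$\|y(\tilde A,f)-y(A,f)\|_\infty\le C\|f\|_2^{\frac1{p-1}}\|\tilde A-A\|_\infty^\theta .\tag{4.1}$$
*The constant depends only on $\Omega,p,\alpha,\beta$ and, under (H2), on a bound for $\|\nabla A\|_p$. Moreover,*
$$\|z(\tilde A,f)-z(A,f)\|_p\le C\|\tilde A-A\|_\infty^\theta,$$
*where $C$ depends also on bounds for $\|B\|$ and $\|f\|_2$.*

*Proof.* The second estimate follows from (4.1) and Proposition 1. By homogeneity we assume $\|f\|_2\le1$.

Under (H2) we may also assume that $A$ and $f$ are smooth. Indeed, $A$ is a uniform limit of smooth matrices that are bounded in $W^{1,p}$, and $f$ is an $L^2$-limit of smooth functions. The corresponding states converge in $W_0^{1,p}(\Omega)\subset C(\overline\Omega)$. In both cases $m(\Omega)\le C$.

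It is enough to estimate $W=\max w$, since replacing $f$ by $-f$ replaces $w$ by $-w$. We assume $W>0$ and $t>0$.

*Step 1. Choice of levels.* Apply the weak type inequality for the Hardy–Littlewood maximal function to the image of $m$ under $w$. It provides a constant $M\le C$ and a set $S\subset[W/4,3W/4]$ with $|S|\ge W/4$ such that
$$m(\{|w-s|<r\})\le Mr/W\qquad\text{for all }s\in S,\ r>0 .$$
For $j\ge0$ and $s\in S$ we put
$$r_j=2^{-j}W/8,\qquad\delta_j^N=Mr_j/W,\qquad\lambda_j=K\delta_j^{1/(p-1)},\qquad E_j=\{|w-s|<r_j\}.$$
The sets $E_j$ are open and relatively compact in $\Omega$, and $m(E_j)\le\delta_j^N$.

Let $\tau$ be given by Lemma 2 for $\varepsilon=2^{-1-q/N}$. This value is chosen so that $\varepsilon\lambda_j^p\delta_j^N=\lambda_{j+1}^p\delta_{j+1}^N$. Let $j_0$ be the first index with $\delta_{j_0}\le\tau$. Fix $K$ so large that $K^{1-p}\le\tau$ and $\lambda_{j_0}\ge1$. Neither $j_0$ nor $K$ depends on $t$, $W$ or $s$.

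*Step 2. Decay of the energy near a level.* Consider the inequality
$$\mu(E_j)\le\lambda_j^p\delta_j^N .\tag{4.2}$$
It holds for $j=j_0$, because $\mu\le m$. Suppose that it holds for some $j\ge j_0$. The function
$$\chi=\min\{1,\,2(1-|w-s|/r_j)_+\}$$
is a cut-off for $E_j$ and equals $1$ on $E_{j+1}$. By Lemma 1,
$$\int\omega|\nabla\chi|^2dx\le Ct^2r_j^{-2}\lambda_j^p\delta_j^N .$$
Recall that $r_j=W\delta_j^N/M$. Hence the right-hand side is at most $\tau^2\lambda_j^{p-2}\delta_j^{N-2}$ as soon as
$$C_1t\le W\delta_j^{\,b},\qquad b=N-1-\frac1{p-1}>0,\tag{4.3}$$
with a suitable constant $C_1$. In that case Lemma 2 gives (4.2) for $j+1$.

From now on, let $j$ be the first index not less than $j_0$ for which (4.3) fails. This index does not depend on $s$. So (4.2) holds for this $j$ and every $s\in S$, and
$$\delta_j\le C(t/W)^{1/b}.$$

*Step 3. Conclusion.* Take a maximal $r_j$-separated subset of $S$. It has at most $W/r_j$ points. Let $J$ be the union of the open intervals of radius $r_j$ centered at these points. Then $S\subset J\subset(0,W)$, and (4.2) gives
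$$\mu(\{w\in J\})\le M\lambda_j^p .$$
The function $T_J(w)\in W_0^{1,p}(\Omega)$ attains the value $|J|\ge W/4$. By Morrey's inequality and Lemma 1,
$$W\le C\|\nabla T_J(w)\|_p\le Ct^{2/p}\lambda_j\le Ct^{2/p}(t/W)^d,\qquad d=\frac1{(p-1)(N-1)-1}.$$
Since $(2/p+d)/(1+d)=\theta$, we conclude that $W\le Ct^\theta$. $\square$

## 5 Non-differentiability and sharpness of the exponent

In this section $N\ge2$ and $p>2$ are arbitrary. We consider the controls
$$A_t=\mathrm{Id}+t(e_1\otimes e_2+e_2\otimes e_1),\qquad0\le t\le1/2 .$$
They are constant in $x$. If $\operatorname{ess\,sup}\xi_1<1<\operatorname{ess\,inf}\xi_2$, they belong to $\mathfrak A_{ad}$ for all small $t$, whatever the value of $\gamma$.

The first ingredient is a profile with nonzero mean flux. We write $x'=(x_2,\dots,x_N)$.

**Lemma 3.** *For each $r>0$ there is $\psi\in C_0^\infty(\{|x'|<r\})$ such that*
$$\kappa:=\int|\nabla\psi|^{p-2}\partial_2\psi\,dx'>0 .$$

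*Proof.* The integral is odd in $\psi$, so it is enough to show that it does not vanish identically. Suppose it does, and take its first variation at a function that equals $x_2+x_2^2$ near the origin. Then the field $(p-1)(1+2x_2)^{p-2}e_2$ is divergence free near the origin. This is false for $p>2$. $\square$

*Construction of the tube.* Let $\delta=1/n$, where $n$ is a large integer. Enumerate the points $k\in\{1,\dots,n\}^{N-1}$ in snake order, so that consecutive points are neighbors and the last coordinate is non-decreasing. Traverse the segments $[0,1]\times\{\delta k\}$ in this order, alternately in the directions $e_1$ and $-e_1$.

Join consecutive segments by copies of one fixed smooth U-shaped plane arc, scaled by $\delta$. Each copy lies outside the slab $0<x_1<1$ and projects onto the lattice edge between the two segments. We obtain a smooth simple curve $\Gamma:[0,L]\to\mathbb R^N$, parametrized by arc length, with $c\delta^{1-N}\le L\le C\delta^{1-N}$.

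Choose a smooth frame $\mathcal R(s)\in SO(N)$ whose first column is $\Gamma'(s)$ and such that
$$\mathcal R=\operatorname{diag}(\epsilon,\epsilon,1,\dots,1)\quad\text{on each segment with direction }\epsilon e_1,\ \epsilon=\pm1 .\tag{5.1}$$
The frame can be continued along the arcs because $SO(N-1)$ is connected. Up to translation and scaling, only finitely many model turns are needed. Therefore, for a small $r>0$ independent of $n$, the map
$$X(s,x')=\Gamma(s)+\mathcal R(s)(0,x'),\qquad0<s<L,\quad|x'|<r\delta,$$
is a diffeomorphism onto a tube $T\Subset Q_0:=(-1,2)^N$, and
$$|DX|+|(DX)^{-1}|\le C,\qquad|D^2X|\le C/\delta .$$
The part of $T$ that surrounds the arcs has volume at most $C\delta$. We call it the *curved part*, and we call the rest the *straight part*.

For $x=X(s,x')$ and $\tilde x=X(\tilde s,\tilde x')$ we have
$$|s-\tilde s|\le CL|x-\tilde x| .\tag{5.2}$$
Indeed, if $|x-\tilde x|<c\delta$, the two points lie in the same piece of the tube and $|s-\tilde s|\le C|x-\tilde x|$. Otherwise the last coordinates of the corresponding lattice points differ by at most $C|x-\tilde x|/\delta$. Each value of the last coordinate accounts for $n^{N-2}$ consecutive segments, and (5.2) follows.

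Take $\psi$ from Lemma 3, and take $\Psi\in C_0^\infty(0,1)$ with $\Psi=1$ on $[1/4,3/4]$. Define
$$U(X(s,x'))=\delta\,\Psi(s/L)\,\psi(x'/\delta),\qquad U=0\ \text{ outside }T .$$
Then $U\in C_0^\infty(T)$, and $|U|\le C\delta$, $|\nabla U|\le C$, $|\Delta_pU|\le C/\delta$.

**Proposition 3.** *Let $Q\subset\Omega$ be an open cube with sides parallel to the axes, let $y_*\in C_0^2(\Omega)$ equal $1$ on $Q$, and let $0<\varepsilon<1$. There exist $c>0$, numbers $t_n\downarrow0$ and functions $u_n\in C_0^\infty(Q)$ with $\|\Delta_pu_n\|_\infty\le\varepsilon$ such that, for $f_n=-\Delta_py_*-\Delta_pu_n$ and all large $n$,*
$$\|y(A_{t_n},f_n)-y(A_0,f_n)\|_1\ge c\,t_n^\theta .\tag{5.3}$$
*If $p>N$ and $B$ is injective, then also*
$$\|z(A_{t_n},f_n)-z(A_0,f_n)\|_1\ge c\,t_n^\theta .\tag{5.4}$$

*Proof.* After a translation and a dilation we may assume that $Q=(-3,4)^N$. Let $Q_1=(-2,3)^N$, and put
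$$u_n=\lambda U,\qquad\lambda=c_0\delta^{\frac1{p-1}},\qquad t=t_n=c_1\delta^{\frac{(N-1)p}{p-2}} .$$
We fix $c_0$ so small that $\|\Delta_pu_n\|_\infty\le\varepsilon$. The constant $c_1\in(0,1)$ will be chosen later, and the constants $C$ in Steps 1–3 do not depend on it. Note that
$$\lambda t^{2/p}=c_0c_1^{2/p-\theta}t^\theta,\qquad t^{2/q}=c_1^{1-2/p}\,t\,\delta^{N-1}.\tag{5.5}$$

Since $y_*$ is constant on $Q$, we have $y(A_0,f_n)=y_*+u_n$. Let $w=y(A_t,f_n)-y(A_0,f_n)$ and $v=w/\lambda$. In this proof we use the normalized quantities
$$\omega=|\nabla U|^{p-2},\qquad\sigma=a(A_0,\nabla U),\qquad\tilde\sigma=a(A_t,\nabla U+\nabla v).$$
Then $\operatorname{div}(\tilde\sigma-\sigma)=0$ in $Q$, and (3.1)–(3.2) hold there with $U,v$ in place of $y,w$.

If $\|v\|_{L^1(Q)}>t^{2/p}$, then (5.3) follows from (5.5). So we assume that
$$\|v\|_{L^1(Q)}\le t^{2/p}.\tag{5.6}$$

*Step 1. A local energy bound.* Take $\zeta\in C_0^\infty(Q)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q_1$. In $Q\setminus\overline{Q_0}$ we have $\operatorname{div}a(A_t,\nabla v)=0$. The local maximum estimate [11, Theorem 3.34] therefore gives $|v|\le C\|v\|_{L^1(Q)}$ on the support of $\nabla\zeta$. On that set $\sigma=0$ and $|\tilde\sigma|\le C|\nabla v|^{p-1}$.

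Test the equation with $\zeta^pv$ and use (3.1), Young's inequality and (5.6). We obtain
$$\int_{Q_1}\big(\omega|\nabla v|^2+|\nabla v|^p\big)\,dx\le Ct^2 .\tag{5.7}$$

*Step 2. The flux along the tube.* Let $\Phi$ be smooth, with $\Phi'$ supported in $(1/4,3/4)$ and $\int\Phi'=1$. By (5.2), the function $\varphi(X(s,x'))=\Phi(s/L)$ is Lipschitz on $T$, uniformly in $n$. Extend it to a function with compact support in $Q_1$ and with $|\nabla\varphi|\le C$. On $T$ we have the better bound $|\nabla\varphi|\le C/L$. We split the integral in the identity
$$\int_{Q_1}(\tilde\sigma-\sigma)\cdot\nabla\varphi\,dx=0\tag{5.8}$$
into three parts.

Outside $T$ we have $\nabla U=0$. By (5.7), this part contributes at most $C\int_{Q_1}|\nabla v|^{p-1}dx\le Ct^{2/q}$.

By (3.2) and (5.7), the curved part of $T$ contributes at most
$$CL^{-1}\big(t\delta+t\delta^{1/2}+t^{2/q}\big)=o(t/L)\qquad\text{as }n\to\infty .$$

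On the straight part, $\nabla\varphi=\epsilon L^{-1}\Phi'(s/L)e_1$, and $\partial_1U=0$ wherever $\Phi'\ne0$. At such points $\sigma\cdot e_1=0$ and
$$\tilde\sigma\cdot e_1=\tilde\omega\,(\partial_1v+t\partial_2U+t\partial_2v),\qquad\tilde\omega=|A_t^{1/2}(\nabla U+\nabla v)|^{p-2}.$$
For every $\nu>0$ and all small $t$ we have $|\tilde\omega-\omega|\le\nu\omega+C_\nu|\nabla v|^{p-2}$. By (5.7), the integral of $|\tilde\sigma\cdot e_1-\omega(\partial_1v+t\partial_2U)|$ over these points is at most
$$C\nu t+C_\nu\big(t^{2/q}+t^{1+2(p-2)/p}+t^2\big).$$
Since $\nu$ is arbitrary, this integral is $o(t)$. By (5.1), at the same points
$$\epsilon\,\partial_1v=\partial_s(v\circ X),\qquad\epsilon\,\partial_2U=\partial_2\psi,\qquad\omega=|\nabla\psi|^{p-2},$$
where the derivatives of $\psi$ are evaluated at $x'/\delta$.

Consequently, (5.8) becomes
$$\frac1L\int_0^L\!\!\int\Phi'(s/L)\,|\nabla\psi|^{p-2}\big(\partial_s(v\circ X)+t\,\partial_2\psi\big)\,dx'\,ds=O(t^{2/q})+o(t/L).\tag{5.9}$$
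Here we have extended the integration to the values of $s$ that belong to the arcs. This adds only $o(t/L)$, by the estimate used for the curved part, because $|\nabla\psi|^{p-2}\le C\omega$ wherever $\Phi'\ne0$.

*Step 3. Proof of (5.3).* The second term on the left of (5.9) equals $\kappa t\delta^{N-1}$. After an integration by parts in $s$, the first term is bounded by $CL^{-2}\|v\|_{L^1(Q_0)}$. By (5.5), the right-hand side of (5.9) is at most $\frac12\kappa t\delta^{N-1}$ in absolute value if $c_1$ is small and $n$ is large. Hence
$$\|v\|_{L^1(Q_0)}\ge c\,t\,\delta^{1-N}=c\,c_1^{1-2/p}\,t^{2/p}.\tag{5.10}$$
Multiplying by $\lambda$ and using (5.5), we arrive at (5.3).

*Step 4. Proof of (5.4).* Let $p>N$. Theorem 1, under (H2), gives $\|w\|_\infty\le Ct^\theta$ with $C$ independent of $n$ and $c_1$. In view of (5.5), we can fix $c_1$ so small that (5.6) always holds.

By (5.7), the functions $w/t^\theta$ are then bounded in $W^{1,p}(Q_1)$. By (5.10), they are bounded away from zero in $L^1(Q_0)$. Thus every subsequence has a further subsequence that converges uniformly on $Q_0$ to some $\bar w\not\equiv0$.

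Let $y,z$ and $\tilde y,\tilde z$ be the states for $A_0$ and $A_t$, and put
$$d_n=\frac{\tilde z-z}{t^\theta},\qquad h_n=\frac{\phi(\tilde y)-\phi(y)}{t^\theta},\qquad k_n=\frac{\phi(\tilde z)-\phi(z)}{t^\theta}.$$
Then $d_n=-B(h_n+k_n)$. The sequence $h_n$ is bounded in $L^\infty$. By Proposition 1, $d_n$ is bounded in $L^p$ and $k_n$ is bounded in $L^q$.

Suppose that $\|d_n\|_1\to0$ along a subsequence. Since $|k_n|\le C(|z|+|\tilde z|)^{p-2}|d_n|$, both $d_n$ and $k_n$ tend to zero in measure. Hence they tend to zero weakly in $L^p$ and $L^q$, respectively. Along a further subsequence $h_n\rightharpoonup h$ in $L^q$ with $Bh=0$, and so $h=0$. On the other hand, $y\to1$ uniformly on $Q_0$, which gives $h=(p-1)\bar w\not\equiv0$ there. This contradiction proves (5.4). $\square$

Proposition 3 shows that the power $t^\theta$ in (4.1) cannot be replaced by $o(t^\theta)$, even for uniformly bounded sources. We now pass to a single source.

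**Theorem 2.** *Let $N\ge2$ and $p>2$. There exists $f\in C(\overline\Omega)$ such that*
$$\limsup_{t\downarrow0}\frac{\|y(A_t,f)-y(A_0,f)\|_1}{t^{\theta'}}=\infty\qquad\text{for every }\theta'>\theta .$$
*In particular, $A\mapsto y(A,f)$ is not directionally differentiable at $A_0$ as a map into $L^1(\Omega)$. If $p>N$ and $B$ is injective, $f$ can be chosen so that the same holds for $z$.*

*Proof.* Fix $y^0\in C_0^\infty(\Omega)$ that equals $1$ on a cube, and choose disjoint open cubes $Q^1,Q^2,\dots$ inside that cube.

Suppose that $y^{j-1}$ and $\varepsilon_j\in(0,1)$ have been chosen. Apply Proposition 3 to $Q^j$, $y^{j-1}$ and $\varepsilon_j$. Taking $n$ large, we obtain $u^j\in C_0^\infty(Q^j)$ and $t_j<1/j$ such that, for $y^j=y^{j-1}+u^j$ and $f^j=-\Delta_py^j$,
$$\|f^j-f^{j-1}\|_\infty\le\varepsilon_j,\qquad\|y(A_{t_j},f^j)-y(A_0,f^j)\|_1>t_j^{\theta+1/j}.$$
Under the additional assumptions we require the same strict inequality for $z$.

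The states depend continuously on the source. So we can choose $\varepsilon_{j+1}\le\varepsilon_j/2$ such that these strict inequalities persist when $f^j$ is changed by at most $2\varepsilon_{j+1}$ in the uniform norm. The functions $f^j$ are continuous because $p>2$. Their uniform limit $f$ satisfies all the strict inequalities, and the assertion follows. $\square$

**Corollary 1.** *Let $p>N$ and let $B$ be injective. There exist $f\in C(\overline\Omega)$ and $z_d\in L^p(\Omega)$ such that the cost $\mathcal I(t)=\|z(A_t,f)-z_d\|_2^2$ satisfies*
$$\limsup_{t\downarrow0}\frac{\mathcal I(t)-\mathcal I(0)}t=+\infty .$$

*Proof.* Take $f$ from Theorem 2 and put $z_t=z(A_t,f)$. The quotients $(z_{t_j}-z_0)/t_j$ are unbounded in $L^1$. By the uniform boundedness principle, there is $g\in L^\infty(\Omega)$ such that $t_j^{-1}\int g(z_{t_j}-z_0)\,dx$ is unbounded from above. For $z_d=z_0-g$ we have $\mathcal I(t)-\mathcal I(0)\ge2\int g(z_t-z_0)\,dx$. $\square$

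## 6 Differentiability for sources of one sign

The sources of Section 5 change sign across every coil of the tube. We finish by showing that a source of one sign, bounded away from zero, rules out this behavior.

**Theorem 3.** *Let $N\ge2$, $p>2$ and $f\in L^2(\Omega)$. Assume that $f\ge f_0$ a.e., or $f\le-f_0$ a.e., for some $f_0>0$. Then $A\mapsto y(A,f)$ is Lipschitz continuous from $\mathfrak M\subset L^\infty(\Omega;\mathbb S^N)$ into $L^1(\Omega)$, and it is Gâteaux differentiable at every $A\in\mathfrak M$.*

*Proof.* We use the notation of Section 3. Let $\mathcal H$ be the closure of $\{\nabla v:v\in W_0^{1,p}(\Omega)\}$ in $L^2(\omega\,dx)^N$. Testing (1.3) with $|v|$ gives
$$f_0\|v\|_1\le\int_\Omega|\sigma||\nabla v|\,dx\le C\mu(\Omega)^{1/2}\|\nabla v\|_{\mathcal H}.\tag{6.1}$$
Together with Lemma 1, this proves the Lipschitz continuity.

Let $H\in L^\infty(\Omega;\mathbb S^N)$. For small $t\ne0$ put $y_t=y(A+tH,f)$, $v_t=(y_t-y)/t$, and
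$$M_t=\int_0^1D_\eta a\big(A+tH,\nabla y+s\nabla(y_t-y)\big)\,ds,\qquad G_t=\frac{a(A+tH,\nabla y)-\sigma}t .$$
The matrices $M_t$ are symmetric and satisfy $M_t\ge c\,\omega\,\mathrm{Id}$. They converge in $L^{p/(p-2)}$ to $M_0=D_\eta a(A,\nabla y)$. Further, $|G_t|\le C|\nabla y|^{p-1}$, and $G_t$ converges pointwise to a field $G_0$ that is linear in $H$.

Subtracting the two state equations, we see that $\nabla v_t$ minimizes
$$\mathcal J_t(g)=\int_\Omega\big(\tfrac12M_tg+G_t\big)\cdot g\,dx$$
among gradients of functions in $W_0^{1,p}(\Omega)$. Hence, for every such function $v$,
$$c\|\nabla v_t-\nabla v\|_{\mathcal H}^2\le\mathcal J_t(\nabla v)-\mathcal J_t(\nabla v_t).\tag{6.2}$$
The functional $\mathcal J_0$ is continuous and coercive on $\mathcal H$. Its minimizer $g_H$ depends linearly and boundedly on $H$.

By Lemma 1, the fields $\nabla v_t$ are bounded in $\mathcal H$. Consider a sequence $t\to0$ along which $\nabla v_t\rightharpoonup g$ in $\mathcal H$ and $M_t\to M_0$ a.e. The linear part of $\mathcal J_t(\nabla v_t)$ converges, because $G_t/\omega\to G_0/\omega$ in $L^2(\omega\,dx)$. The quadratic part is lower semicontinuous, as one sees by restricting it to subsets of $\{\omega>0\}$ on which $M_t/\omega$ converges uniformly. It follows that
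$$\liminf_{t\to0}\mathcal J_t(\nabla v_t)\ge\mathcal J_0(g_H).$$
Thus the upper limit of the right-hand side of (6.2) is at most $\mathcal J_0(\nabla v)-\mathcal J_0(g_H)$. Letting $\nabla v\to g_H$, we obtain $\nabla v_t\to g_H$ in $\mathcal H$.

By (6.1), the map $\nabla v\mapsto v$ extends to a bounded linear operator from $\mathcal H$ into $L^1(\Omega)$. Therefore $v_t$ converges in $L^1(\Omega)$, and the limit is a bounded linear function of $H$. $\square$

## Appendix

**Proof of Proposition 1.** The inverse graph $B^{-1}$ is maximal monotone and contains $(0,0)$. The map $\phi:L^p\to L^q$ is bounded, continuous, monotone and coercive. By Browder's theorem [20, Chapter 32], $B^{-1}+\phi$ is onto, which gives a solution of (1.2).

Positivity of $B$ implies $\int z\,(\phi(y)+\phi(z))\,dx\le0$, and so $\|z\|_p\le\|y\|_p$.

Put $d=\tilde z-z$, $h=\phi(\tilde y)-\phi(y)$ and $k=\phi(\tilde z)-\phi(z)$. Since $d=-B(h+k)$, positivity gives $\int kd\,dx\le\|h\|_q\|d\|_p$. Pointwise, $k^2\le C(|z|+|\tilde z|)^{p-2}kd$. By Hölder's inequality,
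$$\|k\|_q^2\le C\int_\Omega kd\,dx\le C\|h\|_q\|d\|_p\le C\|B\|\,\|h\|_q\big(\|h\|_q+\|k\|_q\big).$$
Hence $\|k\|_q+\|d\|_p\le C\|h\|_q\le C\|\tilde y-y\|_p$. This estimate also gives uniqueness. $\square$

**Proof of Proposition 2.**

*Step 1. Regularity.* Since the data are smooth, $y\in C^1(\Omega)$ by [18], and $y$ is smooth where $\nabla y\ne0$. The classical difference quotient argument gives $|\nabla y|^{(p-2)/2}\nabla y\in W^{1,2}_{loc}$; see [18] and [13, Chapter 4]. Consequently $Y\in W^{1,2}_{loc}\cap L^\infty_{loc}$. Note also that $|Y|^2\le C\omega$.

*Step 2. A pointwise inequality.* We claim that a.e. in $\Omega$
$$|DY|^2\le C\big[\operatorname{tr}(DY\,DY)-(\operatorname{div}Y)^2\big]+C\big(\ell^{-p}f^2+|Y|^2|\nabla A|^2\big).\tag{A.1}$$
On $\{\nabla y=0\}$ we have $DY=0$ a.e., and there is nothing to prove.

At any other point, make a linear change of variables after which $A=\mathrm{Id}$ and $\nabla y=\rho e_1$ at that point. This change preserves the equation and the bracket in (A.1), and it alters the norms only by bounded factors.

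Write $Y=h(\rho)A\nabla y$, where $h(\rho)=\rho^{p-2}\max\{\rho,\ell\}^{-p/2}$. Then $\rho h'=(k-1)h$, with $k=p-1$ for $\rho<\ell$ and $k=(p-2)/2$ for $\rho>\ell$. On $\{\rho=\ell\}$ either value may be used, since $\nabla\rho=0$ a.e. there. Let $P=hD^2y$ and $\Lambda_k=\operatorname{diag}(k,1,\dots,1)$. Differentiating $Y$ and using the equation, we get
$$DY=\Lambda_kP+O(|Y||\nabla A|),\qquad\operatorname{tr}(\Lambda_{p-1}P)=O\big(\ell^{-p/2}|f|+|Y||\nabla A|\big).\tag{A.2}$$

Let $P'$ be obtained from the symmetric matrix $P$ by deleting the first row and column. Consider the quadratic form
$$\begin{aligned}\mathcal Q(P)&=\operatorname{tr}(\Lambda_kP\Lambda_kP)-(\operatorname{tr}\Lambda_kP)^2\\&=2k\sum_{j>1}P_{1j}^2+\operatorname{tr}(P'P')-(\operatorname{tr}P')^2-2kP_{11}\operatorname{tr}P' .\end{aligned}$$
On the hyperplane $\operatorname{tr}(\Lambda_{p-1}P)=0$ we have $P_{11}=-\operatorname{tr}P'/(p-1)$. Since $2k\ge p-2$ and $(\operatorname{tr}P')^2\le(N-1)\operatorname{tr}(P'P')$, on this hyperplane
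$$\mathcal Q(P)\ge(p-2)\sum_{j>1}P_{1j}^2+\Big(1-\frac{N-1}{p-1}\Big)\operatorname{tr}(P'P').$$
As $p>N$, the form $\mathcal Q$ is positive definite on the hyperplane. Hence
$$|P|^2\le C\mathcal Q(P)+C\big(\operatorname{tr}\Lambda_{p-1}P\big)^2$$
for all symmetric $P$. Combined with (A.2) and Young's inequality, this proves (A.1).

*Step 3. Integration.* The bracket in (A.1) equals $\operatorname{div}(DY\,Y-Y\operatorname{div}Y)$ in the sense of distributions, as follows by mollifying $Y$. Therefore
$$\int\chi^2\big[\operatorname{tr}(DY\,DY)-(\operatorname{div}Y)^2\big]\,dx\le C\int\chi|\nabla\chi||Y||DY|\,dx .$$
Multiply (A.1) by $\chi^2$, integrate, and absorb the term containing $DY$ by Young's inequality. Since $|Y|^2\le C\omega$, the required estimate follows. $\square$
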